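# Overlapping Clustering from Noisy Cones: Optimal Weights for Every Cone and Every Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** In degree-corrected overlapping clustering, the rows of a data matrix lie near a cone with $K$ corners, and the memberships are the weights that express each row in terms of the corners. Mao, Sarkar and Chakrabarti bounded the per-row error with which a one-class SVM recovers these weights. We determine the best possible error up to an absolute constant, for every cone, every row and every $\ell_p$ norm. We attain it in polynomial time without knowing the noise level $\epsilon$. In the worst case over cones whose Gram matrix has least eigenvalue $\lambda$, the relative error has order $\sqrt K\epsilon/\lambda$ and the tolerable noise has order $\sqrt{\lambda/K}$. Both improve on the earlier theorem by a factor of order at least $K$, and its positivity condition is not needed. For degree-corrected mixed membership networks with balanced communities and comparable degrees, the per-node error depends on $K$ through $K\sqrt{K+\log n}$.

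## 1 Introduction

A researcher may work in several fields, and an article may discuss several subjects. Mixed membership blockmodels [2], their degree-corrected versions [11, 18] and topic models [5] describe such data by giving each entity a vector of non-negative weights.

Mao, Sarkar and Chakrabarti [15] reduced inference in these models to one geometric problem. We observe a noisy copy $\hat Z$ of $Z=MU$, where $M\ge0$ holds the weights and the $K$ unit rows of $U$ are the corners of a cone. Each corner has a "pure" row of $Z$ pointing in its direction. Directions are observed with error at most $\epsilon$, and the task is to recover $M$.

Let $G=UU^T$ have least eigenvalue $\lambda$ and condition number $\kappa$, and put $b=(\mathbf 1^TG^{-1}\mathbf 1)^{-1/2}$. The table compares their main result, for an algorithm called SVM-cone, with a simplified form of ours. Absolute constants are omitted.

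| | Condition on the cone | Largest $\epsilon$ | $\lVert\hat m_i-m_i\rVert/\lVert z_i\rVert$ |
|---|---|---|---|
| [15, Theorem 2.8] | $G^{-1}\mathbf 1\ge\eta\mathbf 1>0$ | $\dfrac{\eta\lambda^3}{K^{3/2}\sqrt\kappa}$ | $\dfrac{\kappa K\epsilon}{\eta b^2\lambda^3}$ |
| Theorem 2.5 | none | $\min(b,\sqrt\lambda)$ | $\dfrac{\epsilon}{b\sqrt\lambda}$ |

Since $\eta\le1/\lambda$ and $b\ge\sqrt{\lambda/K}$, the last two columns each improve by a factor of at least $K$ on every cone. SVM-cone has been reused in later work, for example [17], but we know of no sharper guarantee for this problem.

More is known when the weights sum to one, so that the points fill a simplex. Arora et al. [3] gave the first algorithm with noise guarantees. Successive projection finds the vertices with error $O(\epsilon/\lambda)$ [9], and preconditioning improves this to $O(\epsilon/\sqrt\lambda)$ [10]. Both bounds are tight for those algorithms [4]. Linear programming methods can avoid knowing the noise level [16], and can handle unnormalized data or outliers that are separated from the span of the corners [8]. The algorithms of [13] work directly with cones and are exact in the absence of noise.

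These results do not yield our bound by projecting the cone onto a simplex. Even the ideal hyperplane can turn an error $\epsilon$ into $\epsilon/b$. Applying [10] and then regressing gives the bound $\epsilon/(b^2\lambda)$, in which the optimal amplification factor is squared. A single SVM hyperplane also fails to isolate the corners well below the optimal noise level (Remark 2.2).

We instead use the order that the cone induces on its points. Say that row $j$ *points to* row $l$ if subtracting half of $j$ from $l$, after normalizing both, leaves a vector in the cone. A row is pure exactly when it cannot be built from the rows it does not point to. Each of these questions is a one-class SVM with one extra constraint. The second test descends from the "robust loner" test of [3], with the order taking the place of a distance.

The order also controls the impurity of a selected row *coordinate by coordinate*. This leads to an explicit error formula with a matching lower bound for each cone and each row. We finish by applying it to networks.

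## 2 Proposed work

Let $K\ge2$, and let $U$ have linearly independent unit rows $u_1,\dots,u_K$. (This is the matrix $Y_P$ of [15].) Let $Z=MU$, where $M\in\mathbb R_{\ge0}^{n\times K}$ has no zero row. Row $i$ is *pure for corner $k$* if $m_i$ is a multiple of $e_k$, and every corner has a pure row. Write $y_i=z_i/\|z_i\|$ and $\hat y_i=\hat z_i/\|\hat z_i\|$. A zero vector is normalized to an arbitrary unit vector.

Call row $i$ *accurate* if
$$\|\hat y_i-y_i\|\le\epsilon\,\|m_i\|_1/\|z_i\|.$$
Because $\|m_i\|_1\ge\|z_i\|$, this is weaker than $\|\hat y_i-y_i\|\le\epsilon$.

**Assumption 2.1.** At most $t$ rows are inaccurate, and every corner has more than $t$ accurate pure rows.

**Problem (Empirical cone problem).** Given $\hat Z$, $K$ and $t$, estimate $M$ up to a permutation of its columns.

The setting of [15] is covered by $t=0$. Directions say nothing about lengths, and the proof of [15, Theorem 2.8] also uses
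$$\|\hat z_i-z_i\|\le\epsilon\|z_i\|/2\quad\text{for all }i.$$
We call such an instance *$\epsilon$-regular*. All of its rows are accurate. The table in Section 1 refers to this case.

**Notation.** Rows are written as column vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. The $k$th entry of $v$ is $v(k)$, and $v_{-k}$ is $v$ with that entry set to zero. Vector and matrix inequalities are entrywise. The symbol $\lesssim$ hides an absolute constant. For $1\le p\le\infty$, define
$$\sigma_p=\min_{v\ne0}\frac{\|U^Tv\|}{\|v\|_p},\qquad \mu=\min(b,\sigma_\infty).$$
By Cauchy–Schwarz and by definition,
$$|\mathbf 1^Tv|\le\|U^Tv\|/b,\qquad \|v\|_p\le\|U^Tv\|/\sigma_p, \tag{1}$$
and both inequalities are attained. Hence $\sigma_2=\sqrt\lambda$, $\ \sigma_1\le\sigma_p\le\sigma_\infty\le1$, and $\sqrt{\lambda/K}\le\sigma_1\le\mu\le b\le1$.

### 2.1 The Ideal Cone Problem

Suppose there is no noise, and put $x_i=m_i/\|z_i\|$. Then $2y_l-y_j$ lies in the cone of the data exactly when $x_l\ge x_j/2$. A mixed row therefore points to no pure row, so the rows it does not point to generate it. A pure row points to every row on its own ray, and the remaining rows cannot generate it.

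To make these tests stable, define for a vector $y$ and a set $S$ of rows
$$\operatorname{mar}(y,S)=\max\{\tau:\ w^T\hat y_l\ge\tau\ (l\in S),\ \ w^Ty\le0,\ \ \|w\|\le1\},$$
with $\operatorname{mar}(y,\emptyset)=\infty$. This is the margin of a one-class SVM that must exclude $y$. By convex duality,
$$\operatorname{mar}(y,S)=\min\{\|sy-q\|:\ s\ge0,\ q\in\operatorname{conv}(\hat y_l:l\in S)\}. \tag{2}$$

### 2.2 The Empirical Cone Problem

Noise affects the weights in two ways. It displaces the corners, and it lets a slightly mixed row pass for a pure one, which changes the scale of a column of $M$. The second effect is measured by
$$\omega_k(\epsilon)=\max\Big\{\big|\,\|u_k+U^Tg\|-1\,\big|:\ g,v\in\mathbb R^K,\ \ 0\le g\le v_{-k},\ \ \|U^Tv\|\le\epsilon\Big\}.$$
We will show that the optimal error for a row with weights $m$ has the order of
$$\Phi_p(m,\epsilon)=\frac{\epsilon\|m\|_1}{\sigma_p}+\Big\|\big(\omega_k(\epsilon)\,m(k)\big)_{k\le K}\Big\|_p .$$

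**Lemma 2.1 (Size of the error formula).** We have $\omega_k(\epsilon)\le\epsilon/b+\epsilon/\sigma_\infty$, and for $m\ge0$,
$$\Phi_p(m,\epsilon)\le\frac{2\epsilon\|m\|_1}{\sigma_p}+\frac{\epsilon\|m\|_p}{b}\le\frac{3\epsilon\|U^Tm\|}{b\,\sigma_p}. \tag{3}$$
If $\epsilon\le\mu/2$ and $r\ge1$, then $\omega_k(r\epsilon)\le18r^2\omega_k(\epsilon)$.

For the rest of this subsection, Assumption 2.1 holds and $\epsilon\le10^{-5}\mu$.

Call $x\ge0$ a *$\tau$-witness* for a vector $y$ if $\|y-U^Tx\|\le\tau\|x\|_1$. A set $S$ of rows is *clean* if it contains an accurate pure row $i_k$ for each corner $k$, and each $\hat y_i$ with $i\in S$ has a $9\epsilon$-witness $x_i$. If $t=0$, then $S=[n]$ is clean.

For $t>0$ we screen the rows by random subsampling, in the spirit of RANSAC [7]. Draw $\lceil12K\log n\rceil$ independent sets $R$, each containing every row independently with probability $1-(2K)^{-1/(t+1)}$. Let $T(R)$ consist of the $n-t$ rows with smallest $\operatorname{mar}(\hat y_i,R)$. Let $S$ consist of the $n-t$ rows with smallest $\max_R\operatorname{mar}(\hat y_i,T(R))$.

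**Lemma 2.2 (Screening leaves a clean set).** The set $S$ is clean with probability at least $1-n^{-3}$.

Given $\tau\ge0$ and $j,l\in S$, write
$$j\to l\quad\text{if}\quad\operatorname{mar}(2\hat y_l-\hat y_j,\,S)\le5\tau .$$
Call $j$ a *candidate* if
$$\operatorname{mar}\big(\hat y_j,\ \{l\in S:j\not\to l\}\big)>2\tau .$$
Join two candidates if either points to the other. Let $C_\tau$ contain the smallest index in each connected component. Finally, put $\operatorname{fit}(C)=\max_{i\in S}\operatorname{mar}(\hat y_i,C)$.

**Lemma 2.3 (One component per corner).** If $S$ is clean, then $|C_{9\epsilon}|=K$ and $\operatorname{fit}(C_{9\epsilon})\le400\epsilon$.

The next lemma applies to any $K$ rows that fit well, which is why the algorithm does not need $\epsilon$.

**Lemma 2.4 (Rows that fit well are near-corners).** Let $S$ be clean, and let $C\subseteq S$ satisfy $|C|=K$ and $\operatorname{fit}(C)\le400\epsilon$. Put $f=2500\epsilon$. Then $C$ can be listed as $j_1,\dots,j_K$ so that for every $k$:

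- (a) $u_k$ is within distance $f$ of the cone generated by $\hat y_{j_1},\dots,\hat y_{j_K}$.
- (b) $x_{j_k}=c_k(e_k+g_k)$, where $c_k>0$, $g_k\ge0$, $g_k(k)=0$, and $\|g_k\|_p\le2f/\sigma_p$ for all $p$.
- (c) $|1/c_k-1|\le10\epsilon+\omega_k(2f)\le1/5$.
- (d) $\|\hat y_{j_k}-u_k\|\lesssim\sqrt\kappa\,\epsilon$.

**Theorem 2.5 (Main theorem).** Suppose Assumption 2.1 holds and $\epsilon\le10^{-5}\mu$. With probability at least $1-n^{-3}$, and with certainty if $t=0$, the output of Algorithm 1 satisfies the following after one permutation of its columns. For all $i\in[n]$ and $p\in[1,\infty]$,
$$\|\hat m_i-m_i\|_p\ \lesssim\ \Phi_p(m_i,\epsilon)+\frac{\|\hat z_i-z_i\|}{\sigma_p}.$$
In particular, on an $\epsilon$-regular instance,
$$\|\hat m_i-m_i\|_p\lesssim\Phi_p(m_i,\epsilon),\qquad \|\hat m_i-m_i\|\lesssim\frac{\epsilon\|z_i\|}{b\sqrt\lambda}\le\frac{\sqrt K\,\epsilon\|z_i\|}{\lambda}.$$

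> **Algorithm 1.** Input: $\hat Z$, $K$, $t$. Output: $\hat M$ and $C$.
>
> 1. Normalize the rows of $\hat Z$.
> 2. If $t=0$, set $S=[n]$. Otherwise obtain $S$ by screening.
> 3. Compute the sets $C_\tau$ for all $\tau\ge0$.
> 4. Among those of size $K$, let $C$ be one with the smallest fit.
> 5. For each $i$, let $\hat m_i$ minimize $\|\hat z_i-\hat Y_C^Ta\|$ over $a\ge0$. Here $\hat Y_C$ has rows $\hat y_j$, $j\in C$.

For fixed $j$, the set $\{l:j\not\to l\}$ takes at most $n+1$ values as $\tau$ varies. So step 3 needs $O(n^2)$ margins and produces $O(n^2)$ distinct sets. The whole algorithm solves $O(n^3)$ convex quadratic programs.

**Remark 2.1.** The second term of $\Phi_p$ can dominate. For orthonormal corners, $\omega_k(\epsilon)\le\epsilon^2/2$. For $u_k=(e_k+(-1)^ke_0)/\sqrt2$ with even $K\ge4$, it has order $\sqrt K\epsilon$: take $v=\epsilon\sqrt{2/K}\,\mathbf 1$, and let $g$ keep the entries of $v_{-k}$ with the parity of $k$. Both cones have $\lambda\asymp1$ and $b\asymp K^{-1/2}$.

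**Remark 2.2.** SVM-cone looks for corners in a slab around one hyperplane. Take $K\ge12$ and the rows $e_1,\dots,e_K,(e_1+e_2)/\sqrt2$. For $k<K$, perturb $e_k$ to $\hat y_k=\sqrt{1-s^2}\,e_k+se_K$, where $s=2/(K-1)$. The vector $\sum_{k<K}\hat y_k$ has inner products
$$1+(K-2)s^2\ <\ \sqrt{2(1-s^2)}\ <\ 2$$
with the perturbed rows, the mixed row and $e_K$, respectively. It is therefore the SVM normal, and any slab containing $e_K$ also contains the evenly mixed row. This happens at noise of order $1/K$, whereas Theorem 2.5 allows order $1/\sqrt K$.

### 2.3 Lower Bounds

**Theorem 2.6 (Optimality for every cone and every row).** Fix any $U$, any nonzero $m\ge0$, any $p\in[1,\infty]$ and any $0<\epsilon\le\sigma_1/8$. There are two $\epsilon$-regular instances with the same $\hat Z$ whose last weight rows $m^0,m^1$ satisfy
$$\|m^0-m^1\|_p\gtrsim\Phi_p(m,\epsilon).$$
In both instances:

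- the $k$th corner is within $\epsilon/\sigma_1$ of $u_k$;
- for $k\le K$, the $k$th weight row is within $\epsilon/\sigma_1$ of $e_k$ in $\ell_1$;
- the last weight row is within $\epsilon\|m\|_1/\sigma_1$ of $m$ in $\ell_1$.

An estimate that recovers the first $K$ rows to within $1/4$ in both instances must use the same column permutation for both. It then has error $\gtrsim\Phi_p(m,\epsilon)$ on the last row of one of them. So Theorem 2.5 cannot be improved by more than a constant on a neighborhood of any $(U,m)$.

Two special cases are useful. With $p=1$ and $\epsilon=\sigma_1/8$, the error is $\gtrsim\|m\|_1$. Since $\sigma_1\le\mu$, Theorem 2.5 covers the whole range in which consistent $\ell_1$ recovery is possible. If $G^{-1}\mathbf 1\ge0$, the row $m=G^{-1}\mathbf 1$ has $\|m\|_1=\|U^Tm\|/b$. So the rate $\epsilon/(b\sqrt\lambda)$ is sharp for every cone allowed in [15].

**Theorem 2.7 (Minimax rate).** Let $K\ge2$, $0<\lambda_0\le1/4$ and $\epsilon>0$. Over all $\epsilon$-regular instances with $K$ corners and $\lambda\ge\lambda_0$, the minimax value of $\max_i\|\hat m_i-m_i\|/\|z_i\|$, under the best column permutation, has order
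$$\min\big(\sqrt K\epsilon/\lambda_0,\ 1/\sqrt{\lambda_0}\big).$$

The second term is attained by $\hat M=0$. It takes over at $\epsilon=\sqrt{\lambda_0/K}$.

**Remark 2.3.** In Assumption 2.1, "more than $t$" cannot be replaced by "at least $t$", even for $\epsilon=0$. Suppose we observe $t\ge1$ copies of each of $e_1,\dots,e_K$ and $q=(e_1+e_2)/\sqrt2$. Either all rows are exact and $q$ is mixed, or the copies of $e_1$ are corrupted and $q$ is pure.

## 3 Applications

### 3.1 Network models

Let $P=\rho\Gamma\Theta B\Theta^T\Gamma$ have entries in $[0,1]$, where $\Gamma=\operatorname{diag}(\gamma_i)$ and $\gamma_i>0$. The rows $\theta_i\ge0$ of $\Theta$ have unit $\ell_p$ norm, with $p=1$ (DCMMSB [11]) or $p=2$ (OCCAM [18]). The matrix $B$ is symmetric with unit diagonal and least singular value $\lambda^*(B)>0$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli$(P_{ij})$ variables.

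Let $\hat V,\hat E$ hold the $K$ eigenvectors and eigenvalues of $A$ of largest magnitude. Run Algorithm 1 on $\hat V$. Following [15], rescale with
$$\hat D=\operatorname{diag}\big(|\hat y_{j_k}^T\hat E\hat y_{j_k}|^{1/2}\big),\qquad \hat\theta_i=\hat D\hat m_i/\|\hat D\hat m_i\|_p .$$
Put $L=\lambda_K(\Theta^T\Gamma^2\Theta)$, $\bar\rho=\max_{i,j}P_{ij}$, and
$$\mathcal E(\gamma)=\frac{\sqrt K}{\rho\lambda^*(B)L}\left(\sqrt{n\bar\rho}+\frac{\sqrt{\bar\rho L(K+\log n)}+\gamma_{\max}\log n}{\gamma}\right).$$

**Theorem 3.1 (Per-node error).** Suppose that the entries of $B$ lie in $[0,\kappa_0]$, that $\Theta^T\Gamma^2\Theta$ has condition number at most $\kappa_0$, and that $n\bar\rho\ge\log n$. Suppose at most $t$ nodes have $\gamma_i<\gamma_*$, and every community has more than $t$ pure nodes with $\gamma_i\ge\gamma_*$. There are $c,c'>0$, depending only on $\kappa_0$, such that if $\mathcal E(\gamma_*)\le c$, then with probability at least $1-3n^{-2}$, after relabeling the communities,
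$$\|\hat\theta_i-\theta_i\|_p\le c'\,\mathcal E\big(\min(\gamma_i,\gamma_*)\big)\qquad\text{for all }i .$$

One pure node per community suffices, with $t=0$ and $\gamma_*=\gamma_{\min}$.

**Remark 3.1.** Take $p=1$, $\gamma_i\asymp1$ and $L\asymp n/K$. The $\ell_1$ error of every node is then
$$O\!\left(\frac{K\sqrt{K+\log n}}{\lambda^*(B)\sqrt{n\rho}}\right).$$
The term of $\mathcal E$ containing $\gamma_{\max}\log n$ is at most of the order of the square of this, because $\lambda^*(B)\le\kappa_0\sqrt K$. In the same regime, [15, Theorem 3.2] has $K^{4.5}\min(K,\kappa(P))^2/\eta$ in the numerator, times logarithms, for the smaller $\ell_2$ error.

Ke and Wang [12] obtain $K^{3/2}\sqrt{\log n}$ when their signal parameter has order $\lambda^*(B)$, under eigengap and Perron-vector conditions. Their lower bound for the average error has $K^{3/2}$. Theorem 3.1 needs neither condition and has no logarithmic factor once $K\ge\log n$. Their method remains preferable under severe degree heterogeneity.

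## 4 Conclusions

Under bounded row-wise noise, the weights of a cone can be recovered with error of order $\Phi_p$, and no better. One algorithm attains this for all cones, rows and $\ell_p$ norms at once. It solves many SVMs where SVM-cone solves one. We have not optimized the constants or tested the method experimentally.

# Appendix

## A Geometry of a noisy cone

**Proof of Lemma 2.1.** For a feasible pair $(g,v)$, (1) gives
$$\|U^Tg\|\le\|g\|_1\le\mathbf 1^Tv-v(k)\le\epsilon/b+\epsilon/\sigma_\infty .$$
This bounds $\omega_k$. Then (3) follows from $\|m\|_p/\sigma_\infty\le\|m\|_1/\sigma_p$ and (1).

For the last claim, let $(g,v)$ be feasible at level $\epsilon$, and put $\phi(r)=\|u_k+rU^Tg\|^2-1$. Since $\omega_k(\epsilon)\le1$, we have $|\phi|\le3\omega_k(\epsilon)$ on $[0,1]$. As $\phi$ is quadratic and vanishes at $0$,
$$\phi(r)=r(2r-1)\,\phi(1)-4r(r-1)\,\phi(1/2).$$
So for $r\ge1$ we get $|\,\|u_k+rU^Tg\|-1\,|\le|\phi(r)|\le18r^2\omega_k(\epsilon)$. Every feasible pair at level $r\epsilon$ has the form $(rg,rv)$. ∎

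We use two facts about witnesses without comment. A non-negative combination of $\tau$-witnesses is a $\tau$-witness for the same combination of the vectors. A $\tau$-witness $x$ for a unit vector has $\|x\|_1\ge1/(1+\tau)$.

**Lemma A.1.**

- (a) If $S$ contains an accurate pure row for each corner and $y\ne0$ has a $\tau$-witness, then $\operatorname{mar}(y,S)\le\tau+\epsilon$.
- (b) Suppose each $\hat y_l$, $l\in S$, has a $\tau$-witness $x_l$. Suppose $\operatorname{mar}(y,S)\le\tau'$ and $\tau+2\tau'<b$. Then there is $a\ge0$ with $\|y-\sum_{l\in S}a_l\hat y_l\|\le\tau'\|a\|_1$. Moreover, $x=\sum_la_lx_l$ is a $(\tau+2\tau')$-witness for $y$, and $\|a\|_1\le(1+\tau)\|x\|_1$.
- (c) Let $i$ be an accurate pure row for corner $k$, and let $x$ be a $\tau$-witness for $\hat y_i$, where $\epsilon\le\tau\le b/3$. Then $\|x\|_1\le2$ and $\|U^T(x-e_k)\|\le3\tau$. Both $\|x\|_1$ and $x(k)$ are within $3\tau/\mu$ of $1$, and $\|x_{-k}\|_1\le6\tau/\mu$.

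*Proof.* (a) The witness $x$ is nonzero, and $\|y-\sum_kx(k)\hat y_{i_k}\|\le(\tau+\epsilon)\|x\|_1$. Divide by $\|x\|_1$ and use (2).

(b) By (2), there are $s\ge0$ and a probability vector $a$ with $\|sy-\sum_la_l\hat y_l\|\le\tau'$. The vector $x=\sum_la_lx_l$ satisfies $1\le(1+\tau)\|x\|_1\le2\|x\|_1$. Hence
$$\|sy-U^Tx\|\le(\tau+2\tau')\|x\|_1<b\|x\|_1\le\|U^Tx\|.$$
This forces $s>0$. Divide $a$ and $x$ by $s$.

(c) We have $\|U^T(x-e_k)\|\le\tau(1+\|x\|_1)$. By (1), $\|x\|_1-1\le(1+\|x\|_1)/3$, so $\|x\|_1\le2$ and $\|U^T(x-e_k)\|\le3\tau$. Now apply (1) to $x-e_k$, and use $\|x_{-k}\|_1=\|x\|_1-x(k)$. ∎

## B Corner finding with empirical inputs

**Proof of Lemma 2.2.** Call $R$ *good* if it contains no inaccurate row and contains an accurate pure row for each corner. The first event has probability at least $1/(2K)$. The second has probability at least $1-K/(2K)=1/2$. They concern disjoint sets of rows, so they are independent. Thus some sampled set $R^*$ is good with probability at least
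$$1-\big(1-1/(4K)\big)^{12K\log n}\ge1-n^{-3}.$$

Every set of $n-t$ rows contains an accurate pure row for each corner. This applies to $S$ and to every $T(R)$, whether or not $R$ is good. By Lemma A.1(a), each accurate row has $\max_R\operatorname{mar}(\hat y_i,T(R))\le2\epsilon$. There are at least $n-t$ accurate rows, so the same bound holds for all $i\in S$.

For the same reason, $\operatorname{mar}(\hat y_i,R^*)\le2\epsilon$ for all $i\in T(R^*)$. Rows of $R^*$ have $\epsilon$-witnesses. Two applications of Lemma A.1(b) give $5\epsilon$-witnesses on $T(R^*)$ and then $9\epsilon$-witnesses on $S$. ∎

**Proof of Lemma 2.3.** Let $\tau=9\epsilon\le10^{-4}\mu$. Note that $j\to j$ for all $j\in S$.

*Step 1: if $x_l(k)\ge1/2$, then $i_k\to l$.* The vector $x=2x_l-e_k$ is non-negative, and $\|x\|_1\ge2/(1+\tau)-1\ge2/3$. Therefore
$$\|2\hat y_l-\hat y_{i_k}-U^Tx\|\le\tau(\|x\|_1+2)\le4\tau\|x\|_1 .$$
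Lemma A.1(a) gives $i_k\to l$.

*Step 2: each $i_k$ is a candidate.* Suppose not. By Lemma A.1(b), $\hat y_{i_k}$ has a $5\tau$-witness $x=\sum_la_lx_l$ that uses only rows with $i_k\not\to l$. By Step 1,
$$x(k)\le\|a\|_1/2\le(1+\tau)\|x\|_1/2 .$$
But Lemma A.1(c) puts both $x(k)$ and $\|x\|_1$ within $0.01$ of $1$, a contradiction.

*Step 3: each candidate $j$ points to some $i_k$.* Otherwise $\{l:j\not\to l\}$ contains all the $i_k$. Lemma A.1(a) then bounds the margin in the candidate test by $2\tau$.

*Step 4: the components.* Suppose $j\to l$ and $l\to i_k$. By Lemma A.1(b), both $2\hat y_l-\hat y_j$ and $2\hat y_{i_k}-\hat y_l$ have $11\tau$-witnesses. So
$$\hat y_{i_k}-\tfrac14\hat y_j=\tfrac12(2\hat y_{i_k}-\hat y_l)+\tfrac14(2\hat y_l-\hat y_j)$$
has an $11\tau$-witness $h$. Then $h+x_j/4$ is an $11\tau$-witness for $\hat y_{i_k}$, and Lemma A.1(c) gives
$$\|(x_j)_{-k}\|_1\le\frac{264\tau}{\mu}<0.03,\qquad \|h\|_1\le1+\frac{33\tau}{\mu}-\frac1{4(1+\tau)}\le\frac45. \tag{4}$$
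Since $\|x_j\|_1>0.99$, the index $k$ is the position of the largest entry of $x_j$. Call this position the *label* of $j$.

By Step 3 and the case $l=j$, every candidate with label $k$ points to $i_k$. If $j\to l$ and $l$ is a candidate with label $k$, then (4) shows that $j$ also has label $k$. Together with Step 2, this shows that there are exactly $K$ components, one for each label.

*Step 5: the fit.* Let $j_k$ be the selected row with label $k$, and let $h_k$ be its vector $h$ from Step 4. Then
$$u_k=\tfrac14\hat y_{j_k}+U^Th_k+\xi_k,\qquad\|\xi_k\|\le\epsilon+\tfrac45\cdot11\tau\le10\tau .$$
Let $H$ and $\Xi$ have rows $h_k$ and $\xi_k$. By (4), the series $F=\sum_{r\ge0}H^r=(I-H)^{-1}$ converges, and $F\ge I$. Solving for $U$ gives
$$U=\tfrac14F\hat Y_C+F\,\Xi .$$
For $i\in S$, put $a=F^Tx_i/4\ge x_i/4$. Then
$$\|\hat y_i-\hat Y_C^Ta\|\le\tau\|x_i\|_1+40\tau\|a\|_1\le44\tau\|a\|_1 .$$
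By (2), the fit is at most $44\tau\le400\epsilon$. ∎

## C Consistency of inferred weights

**Proof of Lemma 2.4.** Put $\delta=f/\mu\le1/40$ and fix $k$. Apply Lemma A.1(b) to $\hat y_{i_k}$ and $C$. It gives $a\ge0$ with $\|\hat y_{i_k}-\hat Y_C^Ta\|\le400\epsilon\|a\|_1$, and the $809\epsilon$-witness $x=\sum_{j\in C}a_jx_j$. By Lemma A.1(c), $\|a\|_1\le3$, which proves (a). Also,
$$\|U^T(x-e_k)\|\le f,\qquad x(k)\ge1-\delta,\qquad\|x_{-k}\|_1\le2\delta. \tag{5}$$

By averaging, some $j_k\in C$ has $\|(x_{j_k})_{-k}\|_1\le3\delta\|x_{j_k}\|_1$. Since $3\delta<1/2$, different corners give different rows. So $j_1,\dots,j_K$ exhaust $C$. Write $x_{j_k}=c_k(e_k+g_k)$ with $g_k(k)=0$.

Return to the fixed $k$. For $l\ne k$, at least a fraction $1-3\delta$ of the mass of $x_{j_l}$ lies outside coordinate $k$. By (5),
$$\sum_{l\ne k}a_{j_l}\|x_{j_l}\|_1\le\frac{2\delta}{1-3\delta}\le3\delta,\qquad\text{so}\qquad a_{j_k}c_k\ge1-4\delta\ge\tfrac12 .$$
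All terms of $x$ are non-negative. With $v=2(x-e_k)$, we therefore have
$$0\le g_k\le v_{-k},\qquad\|U^Tv\|\le2f .$$
This proves (b). It also gives $\|g_k\|_1\le4\delta\le0.1$ and
$$\big|\,\|u_k+U^Tg_k\|-1\,\big|\le\omega_k(2f)\le0.1 .$$
The witness inequality for $j_k$, divided by $c_k$, reads
$$\|\hat y_{j_k}/c_k-u_k-U^Tg_k\|\le9\epsilon(1+\|g_k\|_1)\le10\epsilon .$$
Comparing norms proves (c). Finally,
$$\|\hat y_{j_k}-u_k\|\le2\|\hat y_{j_k}/c_k-u_k\|\le20\epsilon+4f\|U\|/\sigma_2,$$
which is (d). ∎

**Proof of Theorem 2.5.** With the stated probability, $S$ is clean. By Lemma 2.3, the set chosen in step 4 then satisfies the hypotheses of Lemma 2.4. Order the columns of $\hat M$ as $j_1,\dots,j_K$. Fix a row, drop its index, and put $\nu=\|\hat z-z\|$.

The vector $\hat Y_C^T\hat m$ is the projection of $\hat z$ onto the cone generated by the selected rows. By Lemma 2.4(a), $z$ is within $f\|m\|_1$ of this cone. Projection is 1-Lipschitz, so
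$$\|\hat Y_C^T\hat m-z\|\le\nu+f\|m\|_1 .$$
The vector $\tilde m=\sum_k\hat m(k)x_{j_k}$ is a $9\epsilon$-witness for $\hat Y_C^T\hat m$. Put $\Delta=\|U^T(\tilde m-m)\|$. By (1), $\|\tilde m\|_1\le\|m\|_1+\Delta/b$. Hence
$$\Delta\le\nu+f\|m\|_1+9\epsilon(\|m\|_1+\Delta/b).$$
It follows that $\Delta\le2(\nu+f\|m\|_1)$ and $f\|\tilde m\|_1\le f\|m\|_1+\Delta$.

Let $a(k)=c_k\hat m(k)$. Then $\tilde m=a+\sum_ka(k)g_k$ and $\|a\|_1\le\|\tilde m\|_1$. By (1) and Lemma 2.4(b),
$$\|a-m\|_p\le\frac{\Delta+2f\|\tilde m\|_1}{\sigma_p}\lesssim\frac{\nu+\epsilon\|m\|_1}{\sigma_p}.$$
Finally,
$$\hat m(k)-m(k)=\frac{a(k)-m(k)}{c_k}+\Big(\frac1{c_k}-1\Big)m(k).$$
Lemmas 2.4(c) and 2.1 give $1/c_k\le6/5$ and $|1/c_k-1|\lesssim\epsilon+\omega_k(\epsilon)$. Since $\|m\|_p\le\|m\|_1/\sigma_p$, the main bound follows. On a regular instance $\nu\le\epsilon\|m\|_1$, and (3) gives the remaining claims. ∎

## D Lower bounds

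**Proof of Theorem 2.6.** Put $s=\epsilon/16$ and
$$\alpha_1=s\|m\|_p,\qquad\alpha_2=s\|m\|_1/\sigma_p,\qquad\alpha_3=\big\|(\omega_k(s)m(k))_k\big\|_p .$$
We build three pairs of instances. In each pair, the first instance has corners $U$ and is observed exactly. The second has corners $\bar u_k/\|\bar u_k\|$, where $\bar U=(I+X)U$ and each row of $X$ has $\ell_1$ norm at most $s/\sigma_1<1$. These corners are linearly independent and lie within $2s/\sigma_1$ of the $u_k$. The rows of the second instance will satisfy $\|z_i'-z_i\|\le4s\|z_i\|$, which makes it $\epsilon$-regular.

*Pair 1: rescaling the row.* Take $X=0$. Both instances have the rows $u_1,\dots,u_K$ and one more, with $m^0=m$ and $m^1=(1+s)m$. The gap $\|m^1-m^0\|_p$ equals $\alpha_1$.

*Pair 2: shifting all corners.* Choose $v$ with $\|U^Tv\|=1$ and $\|v\|_p=1/\sigma_p$. Then $\|v\|_1\le1/\sigma_1$. Split it into positive and negative parts, $v=v^+-v^-$. Put
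$$\bar u_k=u_k-sU^Tv,\qquad s'=\frac{s\|m\|_1}{1-s\|v^+\|_1},\qquad x=m+s'v^+ .$$
Then $s\|x\|_1=s'\le2s\|m\|_1$, and so
$$z:=\sum_kx(k)\bar u_k=U^T(m+s'v^-).$$
The first instance has rows $u_1,\dots,u_K,z$, and the second has $\bar u_1,\dots,\bar u_K,z$. The last weight rows are $m^0=m+s'v^-$ and $m^1(k)=\|\bar u_k\|\,x(k)$. Both are within $4s\|m\|_1/\sigma_1$ of $m$ in $\ell_1$. Since $|\,\|\bar u_k\|-1\,|\le s$, the gap is at least
$$s'/\sigma_p-s\|x\|_p\ \ge\ (1-s)s'/\sigma_p-s\|m\|_p\ \ge\ \alpha_2/2-\alpha_1 .$$

*Pair 3: moving the corners inward.* Let $(g_k,v_k)$ attain $\omega_k(s)$, so that $\|g_k\|_1\le\|v_k\|_1\le s/\sigma_1$. Put $\bar u_k=u_k+U^Tg_k$. The first instance has rows
$$\bar u_1,\dots,\bar u_K,\qquad u_1,\dots,u_K,\qquad z=\sum_km(k)\bar u_k .$$
For the second, we must move each row $u_k$ into the cone of $\bar U$. The vector $h_k=e_k/2+v_k-g_k/2$ is non-negative, has $\|h_k\|_1\le3/4$, and satisfies
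$$u_k=\tfrac12\bar u_k+U^Th_k-U^Tv_k .$$
Let $H$ have rows $h_k$. Then $F=(I-H)^{-1}$ is non-negative with row sums at most $4$. Solving for $U$ shows that the $k$th row of $\frac12F\bar U$ is within $4s$ of $u_k$. The second instance uses this row in place of $u_k$ and keeps all other rows.

The last weight rows are $m^0=m+\sum_km(k)g_k$ and $m^1(k)=\|\bar u_k\|\,m(k)$. Both are within $s\|m\|_1/\sigma_1$ of $m$ in $\ell_1$. Since $\|g_k\|_p\le s/\sigma_p$, the gap is at least $\alpha_3-\alpha_2$.

In every pair, the first $K$ weight rows are within $s/\sigma_1$ of the $e_k$. Moreover,
$$4\alpha_1+4(\alpha_2/2-\alpha_1)+(\alpha_3-\alpha_2)=\Phi_p(m,s).$$
So one pair has gap at least $\Phi_p(m,s)/9$. By Lemma 2.1, this is $\gtrsim\Phi_p(m,\epsilon)$. ∎

**Proof of Theorem 2.7.** For the upper bound, use Theorem 2.5 if $\epsilon\le10^{-5}\sqrt{\lambda_0/K}$. Otherwise use $\hat M=0$ and $\|m_i\|\le\|z_i\|/\sqrt{\lambda_0}$.

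For the lower bound, let $q_1,\dots,q_K$ be the unit vertices of a centered regular simplex, and let $q_0$ be a unit vector orthogonal to them. Put $u_k(s)=\sqrt{1-s^2}\,q_k+sq_0$. The Gram eigenvalues are $Ks^2$ and $(1-s^2)K/(K-1)$, so $\lambda=Ks^2$ when $s\le K^{-1/2}$.

Take $s_0=\sqrt{\lambda_0/K}$ and $s_1=s_0+\min(\epsilon/4,s_0)\le K^{-1/2}$. Then $\|u_k(s_1)-u_k(s_0)\|\le\sqrt2(s_1-s_0)\le\epsilon/2$. So the observed rows $u_1(s_0),\dots,u_K(s_0),q_0$ give an $\epsilon$-regular instance for both cones. The weights of $q_0$ are $\mathbf 1/(Ks)$, which no permutation changes. The two weight vectors are at distance
$$\frac{s_1-s_0}{\sqrt K\,s_0s_1}\ \ge\ \min\left(\frac{\sqrt K\epsilon}{8\lambda_0},\ \frac1{2\sqrt{\lambda_0}}\right).\qquad∎$$

## E Network error bounds

In this appendix, implicit constants may depend on $\kappa_0$. We use two published inequalities.

- By [14, Theorem 5.2], if $n\bar\rho\ge\log n$, then $\|A-\mathbb EA\|\lesssim\sqrt{n\bar\rho}$ with probability at least $1-n^{-3}$.
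- Let $X_j$ be independent centered vectors with $\|X_j\|\le r$, and suppose $\sum_j\mathbb E(q^TX_j)^2\le s^2$ for all unit $q$. By [6], with probability at least $1-e^{-x}$,
$$\Big\|\sum_jX_j\Big\|\lesssim\mathbb E\Big\|\sum_jX_j\Big\|+s\sqrt x+rx. \tag{6}$$

**Proof of Theorem 3.1.** Put $W=A-P$ and $\Lambda=\rho\lambda^*(B)L$. The $K$th singular value of $P$ is at least $\Lambda$. Since $\|\mathbb EA-P\|\le\bar\rho$, we may work on the event $\|W\|\le N$, where $N\asymp\sqrt{n\bar\rho}$. If $c$ is small, then $N\le\Lambda/4$. Also $(\log n)/\Lambda\le c$.

Let $V$ hold the $K$ leading eigenvectors of $P$, with rows $V_i$. Then $V=\Gamma\Theta J$, where $JJ^T=(\Theta^T\Gamma^2\Theta)^{-1}$. In particular, $\|V_i\|\le\gamma_i/\sqrt L$.

*Step 1: the ideal cone.* Let $W'$ be symmetric with $\|W'\|\le N$, and let $(V',E')$ be the leading $K$ eigenpairs of $P+W'$. By Weyl's inequality, these eigenvalues have magnitude at least $\Lambda-N$, and the others have magnitude at most $N$. Therefore
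$$PV'E'^{-1}=V'-W'V'E'^{-1}=VQ' \tag{7}$$
for a $K\times K$ matrix $Q'$ with singular values in $[1/2,2]$.

Theorem 2.5 makes no distributional assumption, so the ideal matrix may depend on $A$. Take $\hat Z=\hat V$ and
$$Z=P\hat V\hat E^{-1}=VQ=\Gamma\Theta JQ .$$
Let $\ell_k\asymp L^{-1/2}$ be the row norms of $JQ$. Then $Z=MU$ with
$$M=\Gamma\Theta\operatorname{diag}(\ell),\qquad U=\operatorname{diag}(\ell)^{-1}JQ .$$
All singular values of $U$ have order $1$. Hence $\kappa\asymp\sigma_2\asymp1$ and $\mu\ge\sigma_1\gtrsim K^{-1/2}$. Also $\|m_i\|_p\asymp\gamma_i/\sqrt L$.

*Step 2: row errors.* We use the leave-one-out method, as in [1]. Let $w_i=We_i$, and let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Let $(V^{(i)},E^{(i)})$ be the leading eigenpairs of $P+W^{(i)}$. They are independent of $w_i$. By (7), row $i$ of $V^{(i)}$ has norm at most $2\|V_i\|$. Put
$$a_i=\|w_i^TV^{(i)}\|,\qquad\hat\Pi=\hat V\hat V^T,\qquad\Delta_i=\|\hat\Pi-V^{(i)}V^{(i)T}\|=\|(I-\hat\Pi)V^{(i)}\| .$$
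Multiplying $AV^{(i)}-V^{(i)}E^{(i)}=(W-W^{(i)})V^{(i)}$ by $I-\hat\Pi$ gives
$$(\Lambda-2N)\Delta_i\le\|(W-W^{(i)})V^{(i)}\|\le a_i+2N\|V_i\| .$$
By (7), $\nu_i:=\|\hat z_i-z_i\|\le2\|w_i^T\hat V\|/\Lambda\le2(a_i+N\Delta_i)/\Lambda$. Thus
$$\Delta_i+\nu_i\lesssim(a_i+N\|V_i\|)/\Lambda. \tag{8}$$
Let $a=\max_ia_i$. Every row of $V^{(i)}$ has norm at most
$$\max_j(2\|V_j\|+\nu_j)+\Delta_i\lesssim\gamma_{\max}/\sqrt L+a/\Lambda .$$

Apply (6), conditionally on $W^{(i)}$, to $\sum_{j\ne i}W_{ij}V_j^{(i)}$ with $x=3\log n$. Its expected norm is at most $\sqrt{\bar\rho K}$. We may take $s^2=\bar\rho$, and $r$ equal to the largest row norm of $V^{(i)}$. The diagonal term adds at most $r$. By a union bound, with probability at least $1-n^{-2}$,
$$a\lesssim\sqrt{\bar\rho(K+\log n)}+\big(\gamma_{\max}/\sqrt L+a/\Lambda\big)\log n .$$
For small $c$, the term containing $a$ on the right can be absorbed into the left side. Substituting in (8),
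$$\nu_i\lesssim\|m_i\|_p\,\mathcal E(\gamma_i)/\sqrt K. \tag{9}$$

*Step 3: weights.* We have $\|\hat y_i-y_i\|\le2\nu_i/\|z_i\|$. By (9), all nodes with $\gamma_i\ge\gamma_*$ are accurate for some $\epsilon\asymp\mathcal E(\gamma_*)/\sqrt K$. For small $c$, this satisfies $\epsilon\le10^{-5}\mu$. For $p\in\{1,2\}$, we have $\|m_i\|_1/\sigma_p\lesssim\sqrt K\|m_i\|_p$. So Theorem 2.5, (3) and (9) give
$$\|\hat m_i-m_i\|_p\lesssim\mathcal E\big(\min(\gamma_i,\gamma_*)\big)\,\|m_i\|_p. \tag{10}$$

*Step 4: column scales.* Put $d_k=\sqrt\rho/\ell_k\asymp\sqrt{\rho L}$ and $D=\operatorname{diag}(d_k)$. Then $Dm_i=\sqrt\rho\,\gamma_i\theta_i$. By (7),
$$Z\hat EZ^T-P=(\hat V\hat E\hat V^T-P)-W\hat\Pi-\hat\Pi W+W\hat V\hat E^{-1}\hat V^TW .$$
This matrix has norm at most $5N$, and its row and column spaces lie in the range of $V$.

Let $i$ be a pure node of community $k$. Then $z_i=\gamma_i\ell_ku_k$ and $P_{ii}=\rho\gamma_i^2$. Taking the $(i,i)$ entry above gives
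$$|u_k^T\hat Eu_k-d_k^2|\le5N\|V_i\|^2/\|z_i\|^2\le20N .$$
Next, $\hat Ez_i=\hat V^TPe_i$ and $\|Pe_i\|\le\rho\gamma_i\|\Gamma\Theta\|\,\|Be_k\|$. Hence $\|\hat Eu_k\|\lesssim\rho L\sqrt K$. Similarly, $\|\hat E\|\le2\|P\|\lesssim\rho LK$. Lemma 2.4(d) gives $\|\hat y_{j_k}-u_k\|\lesssim\epsilon$, so
$$\left|\frac{\hat y_{j_k}^T\hat E\hat y_{j_k}}{d_k^2}-1\right|\lesssim\frac N{\rho L}+\sqrt K\epsilon+K\epsilon^2\lesssim\mathcal E(\gamma_*).$$
The last step uses $N/(\rho L)=\lambda^*(B)N/\Lambda$ and $\lambda^*(B)\le\kappa_0\sqrt K$.

Combining this with (10),
$$\|\hat\theta_i-\theta_i\|_p\le\frac{2\|\hat D\hat m_i-Dm_i\|_p}{\|Dm_i\|_p}\lesssim\mathcal E\big(\min(\gamma_i,\gamma_*)\big).$$
The total failure probability is at most $2n^{-3}+n^{-2}\le3n^{-2}$. ∎
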